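# Non-convergence and universality of the subspace constrained mean shift algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the iterates of the Subspace Constrained Mean Shift (SCMS) algorithm always converge, and show that they do not, even for the Gaussian kernel. For every ridge dimension $k\ge3$ we construct a finite data set and an open set of starting points from which the iterates have no limit, however small the step size. Although SCMS increases the estimated density at every step, its iterates can asymptotically follow an essentially arbitrary flow on a manifold of dimension $k-2$, and they can fill a torus of that dimension. For the original algorithm under an eigengap condition, this dimension is the largest possible.

## 1 Introduction

Point clouds often concentrate near curves, surfaces or sets of higher dimension. Density ridges model such sets through the gradient and Hessian of a density (Genovese et al., 2014). The standard method for computing them is the SCMS algorithm of Ozertem and Erdogmus (2011). It repeatedly moves a point by the mean shift vector, projected onto the trailing eigenspace of the Hessian, and reports the limit.

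Without the projection, the limit is known to exist for the Gaussian kernel (see Yamasaki and Tanaka, 2024). For SCMS much less is known. Ghassabeh et al. (2013) showed that the density values converge and that the steps tend to zero. Zhang and Chen (2023) describe convergence of the iterates as an open question, and prove it near a ridge under regularity conditions. Qiao and Polonik (2021) observed that the rotation of the trailing eigenspace can make SCMS miss parts of a ridge, and asked what its set of limit points is. Qiao (2026) identified a *stable ridge* and proved convergence for sequences started near it. These results leave open whether an arbitrary SCMS sequence has a limit.

We answer this question in the negative. The rotation of the eigenspace can carry the iterates along the zero set of the projected gradient forever, and this motion can be prescribed almost at will. We also determine how large the limit set can be.

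The closest earlier example is due to Dinh et al. (2009). They showed that a gradient flow projected onto a field of subspaces can accumulate on a closed curve. In their setting the function and the subspaces are chosen independently. For SCMS the subspaces are dictated by the Hessian of the function, and the function is a finite sum of Gaussians. Overcoming these two restrictions is the main work here. That small loops can produce a net displacement is familiar from nonholonomic control (Brockett, 1989). Our upper bound uses a theorem of Ax (1971), which was applied to critical points of Gaussian mixtures by Wang (2026) and by Améndola and Rodriguez (2026).

Section 2 describes the algorithm and the reason for its failure. Section 3 states the main results, Section 4 gives the construction, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Ridge extraction by SCMS

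### 2.1 Definition

A *data set* is a finite list $X_1,\dots,X_n\in\mathbb R^d$, with repetitions allowed. After rescaling the data we may take the bandwidth to be one. Put
$$\hat f(x)=\frac1{n(2\pi)^{d/2}}\sum_{i=1}^n e^{-|x-X_i|^2/2},\qquad F=\log\hat f .$$
Let $\bar x(x)$ and $\operatorname{Cov}(x)$ be the mean and covariance of the data under weights proportional to $e^{-|x-X_i|^2/2}$. Then $\nabla F=\bar x-x$ is the mean shift vector, and $\nabla^2F=\operatorname{Cov}-I$.

Two versions of SCMS are in use. To treat both, fix $\gamma\in\{0,1\}$ and let
$$H=\nabla^2F+\gamma\,\nabla F\,\nabla F^\top .$$
The original algorithm has $\gamma=0$. The version considered by Qiao and Polonik has $\gamma=1$, for which $H=\nabla^2\hat f/\hat f$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$. Let $\Pi$ be the orthogonal projection onto the span of its last $d-k$ eigenvectors, and put $\xi=\Pi\nabla F$. The $k$-dimensional ridge is $\{\xi=0,\ \lambda_{k+1}<0\}$. An *SCMS sequence* is given by
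$$x_{j+1}=x_j+a_j\,\xi(x_j),\qquad 0<a_j\le1,\qquad\sum_ja_j=\infty. \tag{2.1}$$
The usual choice is $a_j=1$. The *limit set* of the sequence is the set of its accumulation points.

### 2.2 Two quantities that always converge

Write $\Delta$ for the increment over one step of size $a$. The Hessian of $F$ is bounded and $\nabla^2F\succeq-I$, so
$$\tfrac12a|\xi|^2\le\Delta F\le Ca|\xi|^2. \tag{2.2}$$
Hence every SCMS sequence is bounded, $F(x_j)$ converges, and $\sum a_j|\xi(x_j)|^2<\infty$. Since $\Pi$ commutes with $H$, Taylor's formula gives
$$\Delta|\nabla F|^2=2a\,\xi^\top H\xi-2a\gamma|\nabla F|^2|\xi|^2+a^2\big(|\nabla^2F\,\xi|^2+D^3F[\nabla F,\xi,\xi]\big)+O(a|\xi|^3). \tag{2.3}$$
The right side is $O(a|\xi|^2)$, so $|\nabla F(x_j)|$ converges too.

### 2.3 Why the iterates might not converge

This subsection is informal. Fixing $F$ and $|\nabla F|$ on a $k$-dimensional ridge leaves $k-2$ dimensions. The trailing eigenspaces need not be tangent to a foliation, so a small loop along them can displace a point along the ridge. If the displacement is almost orthogonal to $\nabla F$, it barely raises the density, and it can be repeated indefinitely.

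In the limit this orthogonality must hold exactly along a whole curve, although a data set has only finitely many parameters. We achieve this by letting the algorithm compute the gradient itself. One group of coordinates relaxes to values from which the gradient can be read off by rational operations. These values steer a second group of coordinates, which performs the loops.

## 3 Main results

The first two theorems hold for each $\gamma\in\{0,1\}$.

**Theorem 1.** *Let $k\ge3$ and $d=3k+5$. There are a data set in $\mathbb R^d$ and a non-empty open set $\mathcal O\subset\mathbb R^d$ such that, for all step sizes as in (2.1):*

1. *no SCMS sequence with $x_0\in\mathcal O$ converges;*
2. *for some $x_0\in\mathcal O$ the limit set is a smoothly embedded torus of dimension $k-2$;*
3. *for every $x_0\in\mathcal O$ we have $\inf_j\lambda_k(x_j)>0$ and $\lambda_{k+1}(x_j)<0$ for all $j$.*

**Remark.** By part 3, the failure is not caused by crossing eigenvalues, and every iterate satisfies the eigenvalue condition in the definition of a ridge. Appending zero coordinates to the data and to $x_0$ gives non-convergent sequences in every dimension $d\ge3k+5$.

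Let $X$ be a smooth vector field with flow $\phi^X$ on a closed submanifold $\mathcal S\subset\mathbb R^d$. We say that $(x_j)$ *follows* $X$ if there are $\bar x_j\in\mathcal S$ and $\tau_j>0$ such that
$$|x_j-\bar x_j|\to0,\qquad\tau_j\to0,\qquad\sum_j\tau_j=\infty,\qquad\sum_j\big|\bar x_{j+1}-\phi^X_{\tau_j}(\bar x_j)\big|<\infty .$$
Thus the sequence runs along the flow for infinite time, with finite total error. This is a strong form of the asymptotic pseudotrajectories of Benaïm and Hirsch (1996).

**Theorem 2.** *Let $k\ge3$, let $\mathcal N$ be a closed connected smooth hypersurface of $\mathbb R^{k-1}$, and let $\mathcal X$ be any non-empty $C^\infty$-open set of vector fields on $\mathcal N$. There are a data set in $\mathbb R^{3k+5}$, an embedding $\iota:\mathcal N\to\mathbb R^{3k+5}$ and $X\in\mathcal X$ such that, for all step sizes as in (2.1), some SCMS sequence follows $\iota_*X$.*

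For example, $\mathcal N$ can be a sphere or a torus. The next result shows that, for the original algorithm, the dimension $k-2$ and the restriction $k\ge3$ cannot be improved in the presence of an eigengap.

**Theorem 3.** *Let $\gamma=0$ and $\inf_ja_j>0$. Take any $1\le k<d$, any data set and any starting point. If $\lambda_k>\lambda_{k+1}$ on the limit set, then this set is connected and lies in a countable union of analytic manifolds of dimension at most $\max(k-2,0)$.*

## 4 The mathematical framework for the construction

We write $x=(y,u)$ with $y\in\mathbb R^k$ and $u=(z,\zeta)\in\mathbb R^{2k+1}\times\mathbb C^2$. On $\mathbb C^2=\mathbb R^4$ we use the inner product $\langle\zeta,\zeta'\rangle=\operatorname{Re}\zeta^*\zeta'$. The limit sets will lie in $\{u=0\}$.

### 4.1 Prescribing the density along a subspace

A *base function* is a function of the form
$$F_0(y)=\log P(y)+9\sum_{l=1}^k\log(1+e^{y_l})-\tfrac12|y|^2,$$
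where $P(y)=\sum_\alpha c_\alpha e^{\alpha\cdot y}$ is a finite sum over points $\alpha\in\mathbb Z^k$ with $c_\alpha>0$. Put
$$g=\nabla F_0,\qquad M=\nabla^2F_0,\qquad M_\gamma=M+\gamma gg^\top,\qquad t_l(y)=\frac{e^{y_l}}{1+e^{y_l}} .$$

**Lemma 4.** *For $\mathcal N$ as in Theorem 2 there are a base function, constants $c_1,c_2$, and a component $\Sigma$ of $\{F_0=c_1,\ |g|^2=c_2\}$ diffeomorphic to $\mathcal N$, such that on $\Sigma$ the matrix $M$ is positive definite and $g,Mg$ are linearly independent.*

Let $s=|g|^2-c_2$, so that $\nabla s=2Mg$. For small $\rho>0$, the set $\Sigma$ has a neighborhood $\mathcal U\cong\Sigma\times(-\rho,\rho)^2$ whose last two coordinates are $F_0-c_1$ and $s$. The manifolds
$$\Sigma_c=\{y\in\mathcal U:F_0=c,\ s=0\}$$
have tangent spaces $\{g,Mg\}^\perp$.

**Lemma 5.** *Let $F_0$ be a base function and $q$ a positive integer. Let $G_0(t,u)$ be a polynomial with $G_0(t,0)=0$ and of degree at most three in $t$. Suppose that every monomial involving $t$ has degree at least $8q$ in $u$. Then for every small $\varepsilon>0$ there is a data set such that*
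$$F(y,u)=\mathrm{const}+F_0(y)+\varepsilon G_0(t(y),u)+R(y,u),$$
*where all $u$-derivatives of $R$ of order at most $30q$ vanish on $\{u=0\}$.*

### 4.2 Reading off the gradient

Near $\Sigma$ define
$$w=M^{-1}g,\qquad D(t)=\operatorname{diag}\big(t_l(1-t_l)\big),\qquad\theta=Dw,\qquad V_*(y)=(t(y),\theta(y)).$$
For functions of $t$ we then have $w\cdot\nabla_y=\theta\cdot\nabla_t$.

Call a rational function of $V=(T,\Theta)\in\mathbb R^{2k}$ *regular* if its denominator has no zero on $V_*(\Sigma)$. We also view it as a function of $y$, by evaluating at $V_*(y)$. Both $M$ and $g+y$ are rational in $t$, without poles in $(0,1)^k$. Hence the formulas
$$M=M(T),\qquad w=D(T)^{-1}\Theta,\qquad g=Mw,\qquad y=(g+y)-g$$
express $M,w,g,s$ and $y$ itself as regular functions.

Let $\mathfrak A$ consist of the functions $\pi(V)/(1+|V|^2)^m$, where $\pi$ is a polynomial of degree at most $2m$. This is an algebra, and it is closed under differentiation. For $z=(z_0,\dots,z_{2k})$ put
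$$r=|z|,\qquad V(z)=(z_1,\dots,z_{2k})/z_0 .$$
An element of $\mathfrak A$, evaluated at $V(z)$ and multiplied by a large even power of $r$, is a homogeneous polynomial in $z$.

**Lemma 6.** *Given finitely many regular functions, there is $p\in\mathfrak A$, positive on $V_*(\Sigma)$, whose products with these functions lie in $\mathfrak A$, and for which the following holds. There are $K_1>0$ and a polynomial $A(t,V)$ of degree three in $t$, with coefficients in $\mathfrak A$, such that for all $y$ near $\Sigma$:*

1. *the function $V\mapsto\varphi(y,V)=A(t(y),V)-\theta(y)\cdot\nabla_tA(t(y),V)$ has a critical point at $V_*(y)$, with negative definite Hessian and with value $Q(y)$, where $Q=p^2(s+K_1s^2)$;*
2. *$A(t(y),V_*(y))<0$.*

### 4.3 The model and its dynamics

A *regular tangent field* is a regular $\mathbb R^k$-valued function $B$ with $B\cdot g=B\cdot Mg=0$. Following $B$ is the same as following a positive constant multiple of $B$. So we may assume $|g\cdot M_\gamma^2B|\le\frac12$ near $\Sigma$.

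The pairs $g,M_\gamma g$ and $g,w$ are linearly independent on $\Sigma$. We can therefore choose regular vectors $B_1$ and $\mu$ with
$$B_1\cdot g=1,\qquad B_1\cdot M_\gamma g=0,\qquad\mu\cdot w=1,\qquad\mu\cdot g=0 .$$
Put $\kappa=-M_\gamma^2(B+r^2B_1)$. Since $M_\gamma w$ is parallel to $g$, we have $\kappa\cdot w=0$. Define the Hermitian matrices
$$S_0=\begin{pmatrix}-2&1\\1&-2\end{pmatrix},\qquad S_1=\begin{pmatrix}-2&1\\1&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&-\mathrm i\\\mathrm i&0\end{pmatrix},$$
$$S=S_0+\sum_{l=1}^k\frac{t_l-T_l}{T_l(1-T_l)}\,(\mu_lS_1+\kappa_lS_2).$$

Apply Lemma 6 to the coefficients of $S$, viewed as a polynomial in $t$ and $r^2$. Let $q\ge10$ be a large integer. Put $\nu=8q+2$ if $\gamma=0$, and $\nu=2$ if $\gamma=1$. With $V=V(z)$, define
$$G=\varepsilon\Big\{r^{12q}A(t,V)-r^{12q+\nu}+\tfrac12r^{8q}p(V)\langle S\zeta,\zeta\rangle-\big(|\zeta|^2-r^{14q}\big)^2\Big\}. \tag{4.1}$$
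For large $q$, the expression in braces is a polynomial as in Lemma 5. We fix a small $\varepsilon$ and the resulting data set. Dropping the additive constant, we have $F=F_0+G+R$.

The first term of (4.1) keeps $V(z)$ close to $V_*(y)$. The second ties $r$ to $s(y)$. The third makes $\zeta$ rotate, and the fourth fixes the radius of this rotation.

**Proposition 7.** *Let $q$ be large enough. For every small $\rho$ there is a non-empty open set $\mathcal O$ such that, for all step sizes as in (2.1):*

1. *for each $x_0\in\mathcal O$ there is $c(x_0)\in(c_1-\rho,c_1+\rho)$ such that $(x_j)$ follows $B$ on $\Sigma_{c(x_0)}\times\{0\}$;*
2. *$c(x_0)=c_1$ for some $x_0\in\mathcal O$;*
3. *part 3 of Theorem 1 holds.*

## 5 Discussion

Theorem 1 shows that a global convergence guarantee for SCMS in general ridge dimension needs an assumption on the data. An analytic kernel, an eigengap and small steps are not enough. By Theorem 2, monotonicity of the density places very little restriction on the long-run behavior.

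Our data sets are special, and we give no bound on their size. The eigenvalue $\lambda_{k+1}$ is negative along the sequences but vanishes on their limit sets, so there is no conflict with the local results of Zhang and Chen (2023) or Qiao (2026). We do not know whether the examples can be modified to have $\lambda_{k+1}<0$ on the limit set. Nor do we settle whether SCMS converges, for every $k$, for Lebesgue-almost every data set.

## Appendix: Proofs

We begin with a moment lemma. Its second part is in the spirit of Seymour and Zaslavsky (1984).

Let $\mathcal P$ be the space of polynomials of degree at most $N$ on $\mathbb R^m$. Write $[\psi]\in\mathcal P$ for the Taylor polynomial of $\psi$ at $0$, and put $E_U=[e^{U\cdot u}]$. Call an element of $\mathcal P$ *admissible* if it is a combination, with strictly positive coefficients, of finitely many $E_U$ that span $\mathcal P$. Such a representation persists under small changes of the element and of the points $U$. The admissible elements form an open convex cone.

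**Lemma 8.** *(a) $[e^{|u|^2/2}]$ is admissible. (b) If $\pi$ is admissible, then for every large real $\Lambda$ there is a finite list $(U_i)$ with $\Lambda\pi=\sum_ie^{-|U_i|^2/2}E_{U_i}$.*

**Proof.** A non-zero linear functional on $\mathcal P$ maps $E_U$ to a non-zero polynomial in $U$. It maps $[e^{|u|^2/2}]$ to the standard Gaussian mean of that polynomial, which is positive if the polynomial is non-negative. So $[e^{|u|^2/2}]$ is interior to the convex cone generated by the $E_U$. Enclosing it in a simplex inside this cone proves (a).

For (b), let $\tilde E_U=e^{-|U|^2/2}E_U$. No non-zero functional is constant on $\{\tilde E_U\}$. Hence the partial derivatives of $U\mapsto\tilde E_U$ at finitely many points span $\mathcal P$. By the submersion theorem, the set $\mathcal E$ of finite sums of elements $\tilde E_U$ contains a ball. Being closed under addition, it contains balls of every radius.

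Write $\pi$ as a strictly positive combination of spanning elements $\tilde E_{U_i}$. Take a ball in $\mathcal E$ with center $\pi_0$ and radius greater than $\sum_i|\tilde E_{U_i}|$. For large $\Lambda$ we have $\Lambda\pi-\pi_0=\sum_i\beta_i\tilde E_{U_i}$ with $\beta_i\ge0$. Then
$$\Lambda\pi=\sum_i\lfloor\beta_i\rfloor\tilde E_{U_i}+\Big(\pi_0+\sum_i(\beta_i-\lfloor\beta_i\rfloor)\tilde E_{U_i}\Big)\in\mathcal E.\qquad\blacksquare$$

**Proof of Lemma 4.** Approximate the signed distance to $\mathcal N$ by a polynomial, in $C^1$ near $\mathcal N$, and homogenize. This gives a form $\psi$ on $\mathbb R^k$, of some degree $N\ge3$, such that $\{|y|=1,\ \psi=0\}$ has a component that is cut out transversally and is diffeomorphic to $\mathcal N$.

For $v>0$ consider
$$\exp\Big\{\tfrac12(v+1)|y|^2+\psi(y)-9\sum_l\log(1+e^{y_l})\Big\}.$$
In the variable $y'=\sqrt{v+1}\,y$, its Taylor polynomial of degree $N$ tends to $2^{-9k}[e^{|y'|^2/2}]$ as $v\to\infty$. The points $U$ from Lemma 8(a) can be approximated by points of $\mathbb Z^k/\sqrt{v+1}$. So for large $v$ some $P$ has the same Taylor polynomial. The corresponding base function satisfies
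$$F_0=\tfrac v2|y|^2+\psi+O(|y|^{N+1}),\qquad|g|^2-2vF_0=2v(N-1)\psi+O(|y|^{N+1}).$$

Evaluate these two functions at $\epsilon y$, and divide them by $v\epsilon^2/2$ and $2v(N-1)\epsilon^N$, respectively. As $\epsilon\to0$ they tend to $|y|^2$ and $\psi$, in $C^1$ on compact sets. Take $c_1=v\epsilon^2/2$ and $c_2=2vc_1$ with $\epsilon$ small. Stability of transversal intersections gives $\Sigma$, with $g$ and $\nabla|g|^2=2Mg$ independent on it. Finally, $M$ is close to $vI$ on $\Sigma$. $\blacksquare$

**Proof of Lemma 5.** Take Taylor polynomials in $u$ of degree $30q$. A product of four monomials involving $t$ has degree at least $32q$ in $u$. So $[e^{\varepsilon G_0+|u|^2/2}]$ has degree at most nine in $t$. Expand it in the Bernstein basis
$$\prod_l\binom9{\beta_l}t_l^{\beta_l}(1-t_l)^{9-\beta_l},\qquad\beta\in\{0,\dots,9\}^k.$$
As $\varepsilon\to0$, all coefficients tend to $[e^{|u|^2/2}]$, so they are admissible for small $\varepsilon$.

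Multiplication by $\prod_l(1+e^{y_l})^9$ turns the basis element with index $\beta$ into a positive multiple of $e^{\beta\cdot y}$. Therefore
$$e^{F_0+|y|^2/2}\,[e^{\varepsilon G_0+|u|^2/2}]=\sum_\alpha e^{\alpha\cdot y}\pi_\alpha(u),$$
a finite sum with admissible $\pi_\alpha$. By Lemma 8(b), for one common large $\Lambda$ there are points $U_{\alpha,i}$ with $\sum_i\tilde E_{U_{\alpha,i}}=\Lambda e^{|\alpha|^2/2}\pi_\alpha$.

Take the points $(\alpha,U_{\alpha,i})$ as data. For every $y$, the functions $\sum_{\alpha,i}e^{-|x-(\alpha,U_{\alpha,i})|^2/2}$ and $\Lambda e^{F_0+\varepsilon G_0}$ have the same Taylor polynomial in $u$. Taking logarithms completes the proof. $\blacksquare$

**Proof of Lemma 6.** With $p$ still to be chosen, put $\delta=t-T$ and
$$\beta=-(|\Theta|^2I+\Theta\Theta^\top)^{-1}(Q_T+Q_\Theta),$$
$$A=Q-(\Theta+\delta)\cdot Q_\Theta+(\delta\cdot\Theta)\big(\delta\cdot\beta+K_2\,p\,|\delta|^2\big).$$
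Subscripts denote derivatives. Note that $\Theta\ne0$ on $V_*(\Sigma)$.

Each coefficient of $A$ is a linear combination of terms $\tilde p\,p\,\psi$. Here $\tilde p$ is $1$, $p$ or a first derivative of $p$, and $\psi$ belongs to a finite list of regular functions that does not depend on $p,K_1,K_2$. Add the given functions to this list, and let $\pi_0$ be a common denominator without zeros on $V_*(\Sigma)$. Then $p=\pi_0^2/(1+|V|^2)^m$, with $m$ large, puts all the required products in $\mathfrak A$.

On $V_*(\Sigma)$ we have $s=0$ and $s_{\Theta\Theta}=2D^{-1}M^2D^{-1}\succ0$. Hence
$$Q_{\Theta\Theta}=p^2s_{\Theta\Theta}+2K_1p^2s_\Theta s_\Theta^\top+(p^2)_\Theta s_\Theta^\top+s_\Theta(p^2)_\Theta^\top$$
is positive definite there for large $K_1$. Differentiating $A$ gives
$$\begin{aligned}\varphi={}&Q+(\theta-\Theta-\delta)\cdot Q_\Theta-(\theta\cdot\Theta)(\delta\cdot\beta)-(\theta\cdot\beta)(\delta\cdot\Theta)+(\delta\cdot\Theta)(\delta\cdot\beta)\\&-K_2\,p\,\big\{(\theta\cdot\Theta)|\delta|^2+2(\delta\cdot\Theta)(\delta\cdot\theta)-(\delta\cdot\Theta)|\delta|^2\big\}.\end{aligned}$$
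At $(T,\Theta)=(t,\theta)$ we obtain $\varphi=Q$, $\varphi_\Theta=0$, $\varphi_{\Theta\Theta}=-Q_{\Theta\Theta}$, and
$$\varphi_T=Q_T+Q_\Theta+(|\theta|^2I+\theta\theta^\top)\beta=0.$$
The constant $K_2$ enters the Hessian only through the term $-2K_2p(|\theta|^2I+2\theta\theta^\top)$ in $\varphi_{TT}$. So the Hessian is negative definite for large $K_2$. Finally, for $y\in\Sigma$,
$$A(t,V_*)=-p^2\,\Theta\cdot s_\Theta=-2p^2|g|^2<0.\qquad\blacksquare$$

**Proof of Proposition 7.** Let $e=z/r$ and $e_*(y)=(1,V_*)/|(1,V_*)|$. Define
$$J_1=e-e_*(y),\quad J_2=12q\,Q(y)-(12q+\nu)r^\nu,\quad J_3=|\zeta|^2-r^{14q},\quad J_4=\zeta_2 .$$
Let $\mathcal T$ be the set of points with $y\in\mathcal U$, $0<r\le\bar r$ and
$$|J_1|\le r^{9q},\qquad|J_2|\le r^{9q},\qquad|J_3|\le r^{15q},\qquad|J_4|\le r^{12q}. \tag{A.1}$$

The number $\bar r$ is chosen small after $q$, the data and $\rho$ have been fixed. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $\bar r$, on $x\in\mathcal T$ or on the step sizes. Outside the definition (4.1), regular functions are now evaluated at $V_*(y)$.

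On $\mathcal T$ we have
$$V(z)-V_*(y)=O(r^{9q}),\qquad|\zeta|\asymp r^{7q},\qquad s\asymp Q\asymp r^\nu .$$
The first two terms of (4.1) are $O(r^{12q})$, the third is $O(r^{22q})$ and the fourth is $O(r^{28q})$. A $y$-derivative preserves these bounds, a $z$-derivative divides them by $r$, and a $\zeta$-derivative divides them by $r^{7q}$. Also $R_u=O(r^{30q})$ and $R_{uu}=O(r^{30q-1})$, and the same holds for their $y$-derivatives. Writing $N=H_{yu}$, we get
$$\begin{aligned}&F-F_0,\quad F_y-g,\quad H_{yy}-M_\gamma=O(r^{12q}),\qquad F_u,\ N=O(r^{12q-1}),\\&N=G_{yu}+\gamma gG_u^\top+O(r^{24q-1}),\\&H_{uu}=\varepsilon pr^{8q}\operatorname{diag}(0,S_0)+O(r^{12q-2}),\\&\partial_{y_l}F_{uu}=\varepsilon pr^{8q}\operatorname{diag}(0,\mu_lS_1+\kappa_lS_2)+O(r^{12q-2}).\end{aligned} \tag{A.2}$$

The $\zeta$-part of the $l$-th row of $N$ is $\varepsilon pr^{8q}(\mu_lS_1+\kappa_lS_2+\gamma g_lS_0)\zeta+O(r^{21q})$. Put
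$$\Gamma=\varepsilon^2p^2r^{16q},\qquad L_l=S_0(\mu_lS_1+\kappa_lS_2+\gamma g_lS_0).$$
Then for every $v=(v_z,v_\zeta)$,
$$(NH_{uu}v)_l=\Gamma\langle L_l\zeta,v_\zeta\rangle+O(r^{24q-3}|v|). \tag{A.3}$$
In particular $NH_{uu}=O(r^{23q})$. We now establish five facts.

**Fact 1.** *On $\mathcal T$ the trailing eigenspace is a graph $\{(Wv,v)\}$, where*
$$W=-M_\gamma^{-1}N-M_\gamma^{-2}NH_{uu}+O(r^{24q-1}). \tag{A.4}$$
*Moreover $\xi=(Wb,b)$, where, with $\nabla_e$ the gradient on the unit sphere,*
$$\begin{aligned}b_z&=\varepsilon\chi\,r^{12q-1}\big(\nabla_e\varphi+J_2e+O(r^{10q})\big),\\b_\zeta&=-\varepsilon\chi\big(pr^{8q}(0,\zeta_2)+4J_3\zeta\big)+O(r^{23q}),\qquad\chi=(1+\gamma\,g\cdot w)^{-1}>0.\end{aligned} \tag{A.5}$$

*Proof.* By (A.2), $H=\operatorname{diag}(M_\gamma,0)+O(r^{8q})$. So $\lambda_k$ is bounded away from zero, $\lambda_{k+1}$ is small, and the trailing eigenspace is a graph with $|W|\le1$. Its invariance under $H$ means that
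$$H_{yy}W+N=W(N^\top W+H_{uu}).$$
Hence $W=O(r^{12q-1})$ and
$$W=-H_{yy}^{-1}N+H_{yy}^{-1}WH_{uu}+O(r^{36q-3}).$$
Multiplying by $H_{uu}$ gives first $WH_{uu}=O(r^{23q})$, and then $WH_{uu}=-H_{yy}^{-1}NH_{uu}+O(r^{31q})$. This proves (A.4).

The projection $\xi$ is determined by $(I+W^\top W)b=F_u+W^\top F_y$. We have $M_\gamma^{-1}g=\chi w$ and $1-\gamma\chi\,g\cdot w=\chi$. Therefore
$$b=G_u-(G_{yu}+\gamma gG_u^\top)^\top\chi w+O(r^{23q})=\chi\,\nabla_u(G-w\cdot\nabla_yG)+O(r^{23q}).$$
The function $G-w\cdot\nabla_yG$ is (4.1) with $A$ replaced by $\varphi$ and $S$ replaced by $S-w\cdot\nabla_yS$. Since $\mu\cdot w=1$ and $\kappa\cdot w=0$,
$$S-w\cdot\nabla_yS=S_0-S_1+O(r^{9q})=-\operatorname{diag}(0,1)+O(r^{9q}).$$
By Lemma 6, $\varphi=Q+O(r^{18q})$. The last two terms of (4.1) contribute $O(r^{22q-1})$ to $b_z$. This proves (A.5). $\blacksquare$

**Fact 2.** *If $x\in\mathcal T$ and $0<a\le1$, then $x'=x+a\xi(x)$ satisfies (A.1).*

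*Proof.* By Lemma 6, $\nabla_e\varphi=-\Psi J_1+O(|J_1|^2)$, where $\Psi$ is symmetric and uniformly positive definite. So (A.5) gives $b_z=O(r^{21q-1})$ and $b=O(r^{20q})$. Hence
$$\Delta y=O(ar^{32q-1}),\qquad\Delta r/r=O(ar^{21q-2}).$$
More precisely,
$$\Delta e=a\varepsilon\chi r^{12q-2}\big(\nabla_e\varphi+O(r^{10q})\big),\qquad\Delta r=a\varepsilon\chi r^{12q-1}\big(J_2+O(r^{10q})\big),$$
$$\Delta|\zeta|^2=-8a\varepsilon\chi|\zeta|^2J_3+O(ar^{30q}),\qquad\Delta\zeta_2=-a\varepsilon\chi pr^{8q}\zeta_2+O(ar^{22q}).$$
Consequently, for $i=1,\dots,4$,
$$|J_i(x')|\le(1-C^{-1}ar^{\alpha_i})\,|J_i(x)|+Car^{\alpha_i+\beta_i+q},$$
where
$$(\alpha_i)=(12q-2,\ 12q+\nu-2,\ 14q,\ 8q),\qquad(\beta_i)=(9q,\ 9q,\ 15q,\ 12q).$$
For small $r$ this gives $|J_i(x')|\le(1-ar^{\alpha_i}/(2C))\,r^{\beta_i}$. On the other hand, $r(x')^{\beta_i}\ge(1-Car^{21q-2})\,r^{\beta_i}$. Since $\alpha_i\le20q<21q-2$, the claim follows. $\blacksquare$

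Put $\eta=r^{23q+2}$. The next fact identifies the drift.

**Fact 3.** *On $\mathcal T$ we have $|b_\zeta|\ge\eta/C$. There is a smooth map $Y(x)=y+O(r^{12q})$ such that each step from $\mathcal T$ satisfies*
$$\Delta Y=\tau\,\big(B(Y)+r^2B_1(Y)\big)+O(ar|\xi|^2),\qquad\text{with}\quad\tau\asymp a\eta^2/r^2. \tag{A.6}$$

*Proof.* The $(1,1)$ entry of $S_0S_2$ is $\mathrm i$. So the $(1,1)$ entry of $L_l-\mathrm i\kappa_lI$ is real. Let $L_l'$ be the Hermitian matrix that has the same first column as $L_l-\mathrm i\kappa_lI$ and has $(2,2)$ entry zero. Then
$$(L_l-L_l')\zeta=\mathrm i\kappa_l\zeta+O(|\zeta_2|).$$
Define
$$Y=y+M_\gamma^{-1}(\nabla_yG+\gamma Gg)+\tfrac12\Gamma M_\gamma^{-2}\big(\langle L_l'\zeta,\zeta\rangle\big)_{l=1}^k .$$
This map is smooth near $\Sigma\times\{0\}$. It satisfies $Y_y=I+O(r^{12q})$, and its second derivatives are $O(r)$. By (A.2),
$$Y_uv=M_\gamma^{-1}Nv+\Gamma M_\gamma^{-2}\big(\langle L_l'\zeta,v_\zeta\rangle\big)_{l=1}^k+O(r^{24q-1}|v|).$$
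Add $Y_yWv$, and use (A.3), (A.4) and $-M_\gamma^{-2}\kappa=B+r^2B_1$. The result is
$$DY\,(Wv,v)=\Gamma\,\langle\mathrm i\zeta,v_\zeta\rangle\,(B+r^2B_1)+O(r^{24q-3}|v|). \tag{A.7}$$

First take $v=(0,\mathrm i\zeta)$. Both $G$ and $Y$ are unchanged when $\zeta$ is multiplied by a unit complex number, so $G_u\cdot v=0$ and $Y_uv=0$. Thus (A.7) gives
$$Wv=\Gamma|\zeta|^2(B+r^2B_1)+O(r^{31q-3}).$$
The vector $(Wv,v)$ lies in the trailing eigenspace, so it has the same inner product with $\xi$ as with $\nabla F$. Using $B\cdot g=0$ and $B_1\cdot g=1$, we find
$$\langle\mathrm i\zeta,b_\zeta\rangle=F_y\cdot Wv+R_u\cdot v-Wb\cdot Wv=\Gamma|\zeta|^2r^2+O(r^{31q-3})\asymp r^{30q+2}.$$
Hence $|b_\zeta|\ge\eta/C$.

Now take $v=ab$ in (A.7), and put $\tau=a\Gamma\langle\mathrm i\zeta,b_\zeta\rangle\asymp ar^{46q+2}$. The error term is $O(ar|\xi|^2)$, because $r^{24q-3}\le r\eta\le Cr|\xi|$. The same bound holds for the second order Taylor remainder of $Y$. It also holds for the effect of evaluating $B$ and $B_1$ at $Y$ instead of $y$. $\blacksquare$

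**Fact 4.** *Let $\sigma=(|\nabla F|^2-c_2)^{2/\nu}$. Then $\sigma\asymp r^2$ on $\mathcal T$, and each step from $\mathcal T$ satisfies*
$$-Ca|\xi|^2\le\Delta\sigma\le-C^{-1}a\eta^2+Car|\xi|^2. \tag{A.8}$$

*Proof.* We have $|\nabla F|^2-c_2=s+O(r^{12q})\asymp r^\nu$. Insert (A.2) into (2.3), and use $\mu\cdot g=0$, $|Wb|\le Cr^{12q-1}|b|$ and $|\xi|=O(r^{20q})$. This gives
$$\Delta|\nabla F|^2=-2a\gamma|\nabla F|^2|\xi|^2+a\varepsilon pr^{8q}\big\langle(2S_0+a(\kappa\cdot g)S_2)b_\zeta,b_\zeta\big\rangle+O(ar^{12q-2}|\xi|^2).$$
Since $S_0\preceq-I$ and $|\kappa\cdot g|\le1$, the matrix in the middle term is at most $-I$. For both values of $\gamma$, our choice of $\nu$ therefore gives
$$-Ca|\xi|^2\le r^{2-\nu}\Delta|\nabla F|^2\le-C^{-1}a|b_\zeta|^2+Car|\xi|^2 .$$
In particular the increment is $o(r^\nu)$. The mean value theorem and Fact 3 now give (A.8). $\blacksquare$

**Fact 5.** *If $q$ is large enough, then $\lambda_{k+1}<0$ on $\mathcal T$.*

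*Proof.* The function $A$ does not depend on $q$, and it is negative near the compact set $\{(t(y),e_*(y)):y\in\Sigma\}$. There $r^2|A|^{1/(6q)}\to r^2$ in $C^2$ as $q\to\infty$. So for large $q$ the function
$$r^{12q}A=-\big(r^2|A|^{1/(6q)}\big)^{6q}$$
has a negative definite $z$-Hessian on this set.

By continuity and homogeneity, $H_{zz}\preceq-C^{-1}r^{12q-2}I$ on $\mathcal T$. Also $H_{\zeta\zeta}\preceq-C^{-1}r^{8q}I$ and $H_{z\zeta}=O(r^{15q-1})$. Thus $H_{uu}$ is negative definite, and Cauchy's interlacing theorem gives $\lambda_{k+1}<0$. $\blacksquare$

We can now complete the proof of the proposition. Let $\mathcal O$ be the interior of
$$\{x\in\mathcal T:\ r<r_*,\ |F_0(y)-c_1|<\rho/4\},$$
where $r_*$ is much smaller than $\bar r$. Suppose $|F_0(y)-c_1|<\rho/4$ and $s(y)>0$ is small. Define $r$ by $J_2=0$. Then
$$x(y)=\big(y,\ re_*(y),\ (r^{7q},0)\big)\in\mathcal O,$$
so $\mathcal O$ is not empty.

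*The sequence stays in $\mathcal T$.* Suppose that $x_0\in\mathcal O$ and $x_1,\dots,x_j\in\mathcal T$. For $i\le j$ put
$$E_{ij}=\sum_{i\le m<j}a_m|\xi(x_m)|^2,\qquad Z_{ij}=\sum_{i\le m<j}a_m\eta_m^2 .$$
By Fact 3, $Z_{ij}\le CE_{ij}$. By (A.6), $\Delta F_0(Y)=\tau r^2+O(ar|\xi|^2)$. Compare this with (2.2), using $F-F_0(Y)=O(r^{12q})$. For small $\bar r$ we obtain
$$E_{ij}\le CZ_{ij}+C(r_i^{12q}+r_j^{12q}). \tag{A.9}$$
Summing (A.8) gives $\sigma_j+C^{-1}Z_{ij}\le\sigma_i+C\bar rE_{ij}$. Together with (A.9) and $\sigma\asymp r^2$, this yields
$$r_j^2+E_{ij}\le Cr_i^2. \tag{A.10}$$

Taking $i=0$ and using (2.2), we see that $r_j^2$, $s(y_j)$ and $F_0(y_j)-F_0(y_0)$ are all $O(r_*^2)$. For small $r_*$, the next iterate therefore has $y_{j+1}\in\mathcal U$ and $0<r_{j+1}\le\bar r$. By Fact 2 it lies in $\mathcal T$. By induction the whole sequence lies in $\mathcal T$, and part 3 follows from Facts 1 and 5.

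*The drift acts for infinite time.* We have $\sum a_j\eta_j^2<\infty$ and $\sum a_j=\infty$, so $\liminf r_j=0$. By (A.10), $r_j\to0$. Summing the lower bound in (A.8) and using (A.9) gives
$$\sigma_i\le CE_{i\infty}\le CZ_{i\infty}+Cr_i^{12q}.$$
Hence $Z_{i\infty}\ge r_i^2/C$. Since $r_j\le Cr_i$ for $j\ge i$,
$$\sum_{j\ge i}\tau_j\ge\frac{Z_{i\infty}}{Cr_i^2}.$$
The right side is bounded below by a positive constant that does not depend on $i$. Therefore $\sum_j\tau_j=\infty$. At the same time $\tau_j\to0$ and $\sum_j(\tau_jr_j^2+\tau_j^2)<\infty$.

*Part 1.* Let $c=c(x_0)=\lim_jF(x_j)$. By (2.2) and (A.10),
$$|c(x_0)-F(x_j)|\le Cr_j^2. \tag{A.11}$$
So $Y(x_j)$ is within $O(r_j^2)$ of $\Sigma_c$. Let $\bar y_j$ be its image under a smooth retraction $\mathcal U\to\Sigma_c$. Then $|x_j-(\bar y_j,0)|\to0$. Since $B$ is tangent to $\Sigma_c$, (A.6) gives
$$\bar y_{j+1}=\phi^B_{\tau_j}(\bar y_j)+O\big(\tau_jr_j^2+\tau_j^2+a_j|\xi(x_j)|^2\big).$$
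The errors are summable, so $(x_j)$ follows $B$.

*Part 2.* Each $x_j$ depends continuously on $x_0$, and $r_j\to0$. So (A.11) shows that $c(\cdot)$ is continuous on $\mathcal O$. Move $y$ along a path on which $s$ is small and positive and $F_0$ goes from $c_1-\rho/5$ to $c_1+\rho/5$. Along this path $c(x(y))=F_0(y)+O(r_*^2)$. By the intermediate value theorem it takes the value $c_1$. $\blacksquare$

**Proof of Theorem 2.** Take $\Sigma\cong\mathcal N$ from Lemma 4. Extend a given smooth vector field on $\Sigma$ to $\mathbb R^k$. Approximate it near $\Sigma$, with any given number of derivatives, by a field that is polynomial in $y$. Then project orthogonally onto $\{g,Mg\}^\perp$. The result is a regular tangent field.

So regular tangent fields are $C^\infty$-dense, and one of them lies in $\mathcal X$. Apply parts 1 and 2 of Proposition 7 to it. $\blacksquare$

**Proof of Theorem 1.** Suppose that a sequence follows $X$. By Gronwall's inequality, the distance from $\bar x_j$ to $\phi^X_{\tau_i+\dots+\tau_{j-1}}(\bar x_i)$ tends to zero as $i\to\infty$, uniformly over bounded values of $\tau_i+\dots+\tau_{j-1}$. Since $\tau_j\to0$ and $\sum\tau_j=\infty$, the limit set contains the forward orbit of each of its points.

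The torus $\mathbb T^{k-2}$ embeds in $\mathbb R^{k-1}$, so we may identify $\Sigma$ with it. It suffices to find a regular tangent field $B$ all of whose forward orbits are dense in $\Sigma$. Such a field has no zero on any $\Sigma_c$ when $\rho$ is small, and Proposition 7 then gives all three assertions. For $k=3$, any regular tangent field without zeros will do.

For $k\ge4$ we use the Arnold–Moser normal form, in Herman's smooth version (see Marmi, 2000, Chapter 10):

> Let $\omega$ be a Diophantine constant vector field on a torus. On a $C^\infty$-neighborhood of $\omega$ there is a continuous map $\mathsf m$ into the constant fields such that $X-\mathsf m(X)$ is smoothly conjugate to $\omega$, and $\mathsf m(\omega+v)=v$ for small constant $v$.

Choose regular tangent fields $B^{(1)},\dots,B^{(k-2)}$ close to the coordinate fields of the torus. Put $X_v=\sum_l(\omega_l+v_l)B^{(l)}$ for $v$ in a fixed small closed ball around $0$. If the approximation is good enough, the map $v\mapsto\mathsf m(X_v)$ is uniformly close to the identity. By Brouwer's theorem it has a zero. The corresponding field $B=X_v$ is conjugate to $\omega$, so its forward orbits are dense. $\blacksquare$

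**Proof of Theorem 3.** We use the following result of Ax (1971, Corollary 1):

> If power series $\psi_1,\dots,\psi_L$ in several variables have no constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(\psi_1,\dots,\psi_L,e^{\psi_1},\dots,e^{\psi_L})$ has transcendence degree over $\mathbb C$ at least $L$ plus the rank of their Jacobian matrix.

By Section 2.2, the sequence is bounded and its steps tend to zero, so its limit set is connected. For some $c_1,c_2$, the limit set lies in the analytic subset
$$\{\xi=0,\ F=c_1,\ |\nabla F|^2=c_2\}$$
of the open set $\{\lambda_k>\lambda_{k+1}\}$. This subset is a countable union of analytic manifolds. Let $\mathcal Y$ be one of them, of dimension $m\ge1$. We show that $m\le k-2$. We work near a point $x^\circ\in\mathcal Y$ around which the eigenvalues are analytic on $\mathcal Y$.

Since $\lambda_k>\lambda_{k+1}\ge-1$, the leading eigenspace lies in the range of $\operatorname{Cov}$. So on $\mathcal Y$ the point $x=\bar x-\nabla F$ lies in the affine hull of the data. The functions $\ell_i=-|x-X_i|^2/2$ therefore have a Jacobian of rank $m$ on $\mathcal Y$.

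Let $\psi_1,\dots,\psi_L$ be a basis of the additive group generated by the germs $\ell_i-\ell_i(x^\circ)$ on $\mathcal Y$. Put $K=\mathbb C(e^{\psi_1},\dots,e^{\psi_L})$. The $\psi$'s are polynomials in $x$, so Ax's theorem gives
$$\operatorname{trdeg}_{\mathbb C}K(x)\ge L+m .$$

The equation $F=c_1$ says that $\sum_ie^{\ell_i}$ is constant on $\mathcal Y$. This sum is a Laurent polynomial in the $e^{\psi}$'s with positive coefficients and at least one non-constant monomial. Hence $\operatorname{trdeg}_{\mathbb C}K\le L-1$.

The entries of $\bar x$ and $\operatorname{Cov}$ lie in $K$. Because of the eigengap, the leading eigenspace has a local orthonormal basis $v_1,\dots,v_k$ whose entries are algebraic over $K$. On $\mathcal Y$ we have
$$x=\bar x-\sum_{l=1}^k\beta_lv_l,\qquad\sum_{l=1}^k\beta_l^2=c_2 .$$
So $\operatorname{trdeg}_KK(x)\le k-1$. Altogether $L+m\le(L-1)+(k-1)$, that is, $m\le k-2$. $\blacksquare$
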